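# A short proof of the Rousseau–Mengersen theorem for second-order identifiable overfitted mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** A mixture whose components have $d$-dimensional parameters is fitted with too many components. The theorem of Rousseau and Mengersen states that the posterior distribution empties the extra components if the exponents of a Dirichlet-type prior are below $d/2$, and does not if they are above $d/2$. We give a short, self-contained proof for smooth, second-order identifiable families, on compact or non-compact parameter sets. Both cases follow from one inequality. No posterior concentration rate is assumed, and the logarithmic factors of the original statement disappear. The identifiability condition is the one that the original proof uses. For $d\geqslant2$ it does not follow from the condition originally printed, and two examples show that each half of the theorem is false under the printed condition.

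*Keywords*: Dirichlet prior; Mixture models; Overfitting; Posterior concentration; Strong identifiability

## 1. Introduction

A common response to an unknown number of mixture components is to fit more than are needed and to let the prior remove the surplus. The usual justification is theorem 1 of Rousseau and Mengersen (2011), hereafter RM. The fitted model is

$$f_\theta=\sum_{j=1}^k p_jg_{\gamma_j},\qquad \theta=(p_1,\ldots,p_k,\gamma_1,\ldots,\gamma_k),\quad\gamma_j\in\Gamma\subset\mathbb R^d, \tag{1}$$

whereas the observations $X^n=(X_1,\ldots,X_n)$ are independent with density

$$f_0=\sum_{i=1}^{k_0}p_i^0g_{\gamma_i^0},\qquad k_0<k, \tag{2}$$

the $\gamma_i^0$ being distinct and the $p_i^0$ positive. Put $m=k-k_0$ and let $W$ be the sum of the $m$ smallest weights in $\theta$. Suppose that the prior density of the weights behaves like $\prod_jp_j^{\alpha_j-1}$. The theorem says that, up to powers of $\log n$, the posterior makes $W$ at most of order $n^{-1/2}$ if all $\alpha_j<d/2$, and of order 1 if all $\alpha_j>d/2$.

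The original proof starts from an assumed rate of convergence for $f_\theta$. It bounds the marginal likelihood by a different expansion of the log-likelihood in each case, controls the observed information uniformly, and computes prior volumes case by case. The closest recent argument that we know, by Ascolani (2026) for Dirichlet process location mixtures, follows the same plan. It uses empirical process theory and imports the geometric inequality of Gassiat and van Handel (2014). Variational analogues, with a different threshold, are due to Wang and Yang (2024) and Pham *et al.* (2026).

Under the regularity, identifiability and prior conditions of Section 2.1, we prove both cases together in three elementary steps.

1. The frequencies of finitely many fixed sets test $f_0$ against the whole model. This replaces the assumed rate and the separate treatment of non-compact $\Gamma$.
2. Jensen's inequality bounds the marginal likelihood. The log-likelihood is never differentiated.
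3. One change of variables turns the remaining prior integral into a product, in which each extra component contributes $p^{\alpha_j-1}(1+p\sqrt n)^{-d/2}\,\mathrm dp$. The threshold $d/2$ can be read off this expression.

Several ingredients are borrowed. The comparison of prior masses, and the local coordinates in which it is made, come from RM. Normalizing $f_\theta-f_0$ and passing to a limit goes back to Chen (1995), and our discrepancy $\Delta$ is essentially that of Gassiat and van Handel (2014). We combine these with the covering argument of Wald (1949). Inverse bounds through test functions were developed by Wei *et al.* (2023). Step 2 is a variant of lemma 8.1 of Ghosal *et al.* (2000). Logarithmic factors were removed in a related problem, by slicing, in Kamary *et al.* (2014). The limiting directions in equation (3) below are described by Le *et al.* (2026) and Pham *et al.* (2026), and the latter also use the term 'anchor'. The proof of theorem 1 invokes none of these results.

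Section 2 states the theorem and compares its assumptions with those of RM. Section 3 shows that their printed identifiability condition has to be amended. The proof is in Appendix A.

## 2. Behaviour of the extra weights: main results

### 2.1. Assumptions and notation

Densities are taken with respect to a $\sigma$-finite measure $\mu$, equalities between functions hold almost everywhere, and $\|\cdot\|$ is the $L_1$-norm. We write $F_\theta$ and $F_0$ for the laws with densities $f_\theta$ and $f_0$, and $F_0(h)=\int hf_0\,\mathrm d\mu$. The laws of the sample are $P_\theta^n$ and $P_0^n$, and $E_0^n$ is expectation under $P_0^n$. The empirical measure is $\mathbb P_n$, the prior probability is $\pi$ and the posterior is $P^\pi(\cdot|X^n)$.

The value, gradient and Hessian of $\gamma\mapsto g_\gamma$ at $\gamma_i^0$ are $g_i$, $\nabla g_i$ and $\mathrm D^2g_i$. The closure of $\Gamma$ in $[-\infty,\infty]^d$ is $\bar\Gamma$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the model, $f_0$ and $\pi$.

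*Assumption A* (regularity). The map $\gamma\mapsto g_\gamma(x)$ is continuous. There are disjoint closed balls $U_i\subset\Gamma$, with centres $\gamma_i^0$ and radius $\delta\in(0,1]$, on each of which it is twice continuously differentiable and the set $\{g_\gamma>0\}$ does not vary. With

$$G_i=g_i+|\nabla g_i|+\sup_{U_i}|\mathrm D^2g_\gamma|,\qquad \underline g_i=\inf_{U_i}g_\gamma$$

and $0/0=0$, the function $H_0=\sum_iG_i/\underline g_i$ satisfies $F_0(H_0^2)<\infty$.

*Assumption B* (second-order identifiability). For each $\gamma^*\in\bar\Gamma\setminus\Gamma$, the limit $g_{\gamma^*}(x)=\lim_{\gamma\to\gamma^*}g_\gamma(x)$ exists for almost all $x$. It may be the zero function. For $\gamma_1,\ldots,\gamma_k\in\bar\Gamma$, let $I_i=\{j:\gamma_j=\gamma_i^0\}$ and let $I_0$ contain the remaining indices.

(i) If $f_\theta=f_0$, then $\sum_{j\in I_i}p_j=p_i^0$ for $i=1,\ldots,k_0$.

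(ii) Suppose that, for each $i\geqslant1$, the set $I_i$ is non-empty and the vectors $v_j\in\mathbb R^d$, $j\in I_i$, are linearly dependent. If $\lambda_i\in\mathbb R$, $\beta_i\in\mathbb R^d$, $\omega_j\geqslant0$ and

$$\sum_{i=1}^{k_0}\Big(\lambda_ig_i+\beta_i^{\mathrm T}\nabla g_i+\sum_{j\in I_i}v_j^{\mathrm T}\mathrm D^2g_i\,v_j\Big)+\sum_{j\in I_0}\omega_jg_{\gamma_j}=0, \tag{3}$$

then all the $\lambda_i$, $\beta_i$, $v_j$ and $\omega_jg_{\gamma_j}$ are zero.

*Assumption C* (prior). The density of the weights is $\asymp\prod_jp_j^{\alpha_j-1}$, with $\alpha_j>0$. Given the weights, each subvector $(\gamma_j)_{j\in K}$ has a density that is $\asymp1$ on $(\bigcup_iU_i)^K$.

Assumption A is part of assumption 2 of RM, with the fixed support of a regular model made explicit. Assumption C is their assumption 5, where continuity and positivity are applied to marginal densities, as in their volume calculations. Assumption B(i) is the description of $\{f_\theta=f_0\}$ in their Section 2.1. The rest of assumption B corresponds to their assumption 4, with boundary densities counted as components, as in their proof. Their assumptions 1 and 3, and their conditions on third derivatives, are not needed.

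There is one substantive difference. The condition printed in RM requires only that the quadratic Taylor polynomial of $f_\theta-f_0$ does not vanish. For one true component and $I_0=\emptyset$, it says that for probabilities $q_j$ and displacements $h_j$

$$\sum_jq_j\big(h_j^{\mathrm T}\nabla g_1+\tfrac12h_j^{\mathrm T}\mathrm D^2g_1\,h_j\big)=0\quad\Longrightarrow\quad q_jh_j=0\ \text{ for all }j. \tag{4}$$

Here the coefficient of the gradient lies in the span of the Hessian directions. After their inequality (9), however, RM exclude all limiting relations of the form (3), in which it need not. We assume what is used there.

For $d=1$ and compact $\Gamma$, the printed assumptions do imply B(ii). The second part of their assumption 4 splits (3) into relations $\lambda g_i+\beta g_i'+Cg_i''=0$ with $C\geqslant0$, and integration gives $\lambda=0$. If $C>0$, the equally weighted displacements $s\beta\pm(2sC-s^2\beta^2)^{1/2}$ violate the printed condition for small $s>0$. Hence $C=0$, and then $\beta=0$ because the Fisher information is positive. For $d=2$, Section 3 shows that the printed assumptions imply neither half of the theorem.

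### 2.2. Main result: the posterior distribution of the extra weight

Let $\alpha_{(m)}$ be the $m$th smallest of $\alpha_1,\ldots,\alpha_k$.

**Theorem 1.** Suppose that assumptions A–C hold.

(a) If $\alpha_{(m)}<d/2$, and in particular if $\max_j\alpha_j<d/2$, then

$$\lim_{M\to\infty}\limsup_nE_0^n\{P^\pi(W>Mn^{-1/2}|X^n)\}=0.$$

(b) If $\alpha_{(m)}>d/2$, and in particular if $\min_j\alpha_j>d/2$, then

$$\lim_{\varepsilon\to0}\limsup_nE_0^n\{P^\pi(W<\varepsilon|X^n)\}=0.$$

The thresholds in RM are $Mn^{-1/2}(\log n)^{q(1+\rho)}$ and $\varepsilon(\log n)^{-q(1+\rho')}$, for certain $q,\rho,\rho'\geqslant0$. Their events are contained in ours, so both of their conclusions follow.

The theorem comes from comparing $W$ with an explicit random variable. On $(0,1)$ define

$$\nu_j(\mathrm dp)=p^{\alpha_j-1}(1+p\sqrt n)^{-d/2}\,\mathrm dp,\qquad Z_j=\nu_j(0,1).$$

Let $Y_1,\ldots,Y_k$ be independent with laws $\nu_j/Z_j$. Independently, draw a set $J$ of $m$ indices with probability proportional to $\prod_{j\in J}Z_j$. Put $V_n=\sum_{j\in J}Y_j$ and $\kappa=\min_ip_i^0/(2k)$.

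**Proposition 1.** Suppose that assumptions A–C hold. For each $\eta>0$ there is $C_\eta<\infty$ such that, for all large $n$ and every interval $Q=[0,w)$ or $Q=(w,\infty)$ with $0<w<\kappa$,

$$E_0^n\{P^\pi(W\in Q|X^n)\}\leqslant\eta+C_\eta\Pr(V_n\in Q).$$

The proposition holds for all values of the $\alpha_j$. The two regimes arise because $Y_j\sqrt n$ is tight when $\alpha_j<d/2$, whereas $Y_j$ has a positive limit in law when $\alpha_j>d/2$.

## 3. Examples

The two examples concern the printed assumptions of RM and are not used in the proof of theorem 1. In both, $d=2$, $k_0=1$, $\gamma_1^0=0$ and $\Gamma=[-1/20,1/20]^2$. The weights are Dirichlet$(\alpha,\ldots,\alpha)$ and, independently, the $\gamma_j$ are independent and uniform.

Assumptions 2, 3 and 5 of RM hold by inspection. Non-zero polynomial multiples of distinct Gaussian densities are linearly independent. This gives identifiability and the second part of their assumption 4, and it reduces the first part to condition (4).

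In each example we construct a set $S_n$, with prior mass at least a negative power of $n$, that satisfies the hypothesis of lemma 2 in Appendix A. That lemma, with $\Omega$ the whole sample space, gives

$$\pi(A_n)/\pi(S_n)\to0\quad\Longrightarrow\quad E_0^n\{P^\pi(A_n|X^n)\}\to0. \tag{5}$$

Assumption 1 of RM then holds with $q=\frac12$, by theorem 2.1 of Ghosal *et al.* (2000). That theorem gives the posterior $L_1$-rate $\epsilon_n\to0$, where $n\epsilon_n^2\to\infty$, under two conditions. The logarithm of the $\epsilon_n$-packing number of the model must be at most $n\epsilon_n^2$. The prior must give mass at least $\exp(-Cn\epsilon_n^2)$ to the set where the first two $F_0$-moments of $\log(f_0/f_\theta)$ are at most $\epsilon_n^2$. Take for $\epsilon_n$ a large multiple of $(\log n/n)^{1/2}$. The first condition holds because $\theta\mapsto f_\theta$ is Lipschitz on a compact set, and $S_n$ provides the second.

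### 3.1. Location–scale Gaussian mixtures: failure of part (a)

Let $g_{(u,v)}$ be the $\mathcal N(u,1+v)$ density, $\varphi=g_{(0,0)}$ and $k=3$. The quadratic Taylor polynomial of $g_{(u,v)}-\varphi$ is

$$-u\varphi'+\tfrac12(u^2+v)\varphi''-\tfrac12uv\,\varphi'''+\tfrac18v^2\varphi''''.$$

If an average of such polynomials vanishes, then $\sum q_jv_j^2=0$ and hence $\sum q_ju_j^2=0$. So condition (4) holds. Assumption B(ii) fails because $\partial_u^2g=2\partial_vg$, an identity whose effect on estimation rates was studied by Ho and Nguyen (2016).

Put $s=n^{-1/8}$ and $\gamma_j=(sy_j,s^2z_j)$. Expansion in $s$ gives

$$f_\theta=\varphi-sM_1\varphi'+\tfrac12s^2M_2\varphi''-\tfrac16s^3M_3\varphi'''+O(s^4),$$

where

$$M_1=\sum p_jy_j,\qquad M_2=\sum p_j(y_j^2+z_j),\qquad M_3=\sum p_j(y_j^3+3y_jz_j).$$

These three functions vanish at $p=(\frac13,\frac13,\frac13)$, $y=(-1,0,1)$, $z=(-1,0,-1)$. Their Jacobian with respect to $(y_2,z_1,z_3)$ equals $2/9$ there.

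Let $S_n$ be the part of a small fixed neighbourhood of this point on which $|M_l|\leqslant s^{4-l}$ for $l=1,2,3$. Its volume in $(p,y,z)$ is $\asymp s^6$, so $\pi(S_n)\asymp s^9s^6=n^{-15/8}$. The Taylor remainder is bounded by a polynomial times Gaussian densities whose parameters tend to those of $\varphi$. Thus, for large $n$, the hypothesis of lemma 2 holds with $H(x)=C\exp(x^2/8)$.

For $r\geqslant1$ put $e_n=n^{-1/2}(\log n)^r$ and $A_n=\{W\leqslant e_n,\ \|f_\theta-f_0\|\leqslant e_n\}$. On $A_n$ the heaviest component satisfies $\|g_\gamma-\varphi\|\leqslant3e_n$. Comparing characteristic functions at 1 gives $|\gamma|\lesssim e_n$. Hence $\pi(A_n)\lesssim e_n^{2+2\alpha}$, which is $o(n^{-15/8})$ if $\alpha>7/8$.

By (5) and the $L_1$-rate, the posterior probability of $W>n^{-1/2}(\log n)^r$ tends to 1 for every $r$. Part (a), as printed in RM, therefore fails for $7/8<\alpha<1=d/2$.

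### 3.2. An asymmetric family: failure of part (b)

Let $k=2$, $\gamma=(u,v)$, $\tilde v=v+u^2$ and $u_-=\max(-u,0)$. An observation consists of two independent parts. The first takes four values, the first three of which have probabilities

$$\tfrac14+u,\qquad\tfrac14+\tilde v,\qquad\tfrac14+\tilde v^2+u_-^5.$$

The second, $x'$, is bivariate Gaussian with identity covariance and mean $\exp(-1/|\gamma|)\gamma$. This mean is smooth and one to one in $\gamma$, and all its derivatives vanish at 0. The quadratic Taylor polynomials of the three probabilities, less $\frac14$, are $u$, $v+u^2$ and $v^2$, so condition (4) holds.

Put $s=n^{-1/10}$ and define $S_n$ by

$$s\leqslant p_2\leqslant2s,\quad0\leqslant u_2\leqslant1/\log n,\quad|\tilde v_2|\leqslant s^2,\quad\Big|\sum p_ju_j\Big|\leqslant s^5,\quad\Big|\sum p_j\tilde v_j\Big|\leqslant s^5.$$

On this set $u_1=O(s)$ and $\tilde v_1=O(s^3)$. Hence the four probabilities under $f_\theta$ are $\frac14+O(n^{-1/2})$. Both Gaussian means are $O(n^{-1/2})$, so lemma 2 applies with $H=C\exp(2|x'|)$. The map $(u,v)\mapsto(u,\tilde v)$ preserves area, and therefore $\pi(S_n)\asymp s^{12+\alpha}/\log n$.

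Let $A_n=\{W\geqslant(\log n)^{-r},\ \|f_\theta-f_0\|\leqslant n^{-1/2}\log n\}$. The following bounds hold on $A_n$ up to powers of $\log n$. The first two probabilities confine $(u_1,\tilde v_1)$, given the other parameters, to a square of side $s^5$. The third gives $|\tilde v_2|\lesssim s^{5/2}$ and $(u_j)_-\lesssim s$ for both $j$. Together with the first, this yields $|u_2|\lesssim s$. So $\pi(A_n)$ is at most $s^{27/2}$ times a power of $\log n$.

If $\alpha<3/2$, it follows that the posterior probability of $W<(\log n)^{-r}$ tends to 1 for every $r$. Part (b), as printed in RM, therefore fails for $d/2=1<\alpha<3/2$.

## 4. Discussion

The proof isolates the reason for the threshold. An extra component of weight $p$ is free to move in a ball of radius about $(1+p\sqrt n)^{-1/2}$, and the volume of this ball competes with the prior factor $p^{\alpha_j-1}$. The other $k_0$ components contribute the same factor whatever the extra components do.

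Under assumptions A–C, the argument also reaches the intermediate case left open by RM. When the exponents lie on both sides of $d/2$, theorem 1 shows that $\alpha_{(m)}$ decides the outcome, provided that it differs from $d/2$. When all the exponents equal $d/2$, we have $Z_j\asymp n^{-d/4}\log n$, whereas $\nu_j(0,Mn^{-1/2})$ and $\nu_j(\varepsilon,1)$ are $O(n^{-d/4})$. Proposition 1 then shows that $W\to0$ and $W\sqrt n\to\infty$ in posterior probability.

Section 3.1 shows that the rule $\alpha<d/2$ does not guarantee emptying at a nearly parametric rate in location–scale Gaussian mixtures. We have not determined the correct threshold for that family.

## Appendix A: Proof of theorem 1

Given $\theta$, let $K_i=\{j:\gamma_j\in U_i\}$ and let $K_0$ contain the other indices. For $j\in K_i$, $i\geqslant1$, write $\gamma_j-\gamma_i^0=r_ju_j$ with $r_j\geqslant0$ and $|u_j|=1$, taking a fixed $u_j$ if $r_j=0$. For $j\in K_0$ put $r_j=1$. Define

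$$a_i=\sum_{j\in K_i}p_j-p_i^0,\qquad b_i=\sum_{j\in K_i}p_jr_ju_j,\qquad c_j=p_jr_j^2,\qquad\Delta=\sum_{i=1}^{k_0}(|a_i|+|b_i|)+\sum_{j=1}^kc_j.$$

Taylor's formula gives the identity

$$f_\theta-f_0=\sum_i(a_ig_i+b_i^{\mathrm T}\nabla g_i)+\sum_jc_jR_j, \tag{6}$$

where $R_j=g_{\gamma_j}$ for $j\in K_0$, and $R_j=\int_0^1(1-s)\,u_j^{\mathrm T}\mathrm D^2g_{\gamma_i^0+sr_ju_j}u_j\,\mathrm ds$ for $j\in K_i$. With $G=\sum_iG_i$, it follows that

$$f_\theta-f_0\geqslant-\Delta G,\qquad\text{and}\qquad|f_\theta-f_0|\leqslant\Delta G\ \text{ if }K_0=\emptyset. \tag{7}$$

The function $G$ is integrable, since $G\leqslant H_0\sum_i\underline g_i\lesssim H_0f_0$.

### A.1. Finitely many sets detect every alternative

**Lemma 1.** There are measurable sets $B_1,\ldots,B_L$ and $\tau>0$ such that every $\theta$ satisfies $F_\theta(B_l)\leqslant F_0(B_l)-\tau\Delta(\theta)$ for some $l$.

*Proof.* There are finitely many partitions $(K_i)$, so we may fix one. By (6) we may suppose that $\Delta>0$. Put

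$$h_\theta=(f_\theta-f_0)/\Delta,\qquad\xi(\theta)=(\theta,u,a/\Delta,b/\Delta,c/\Delta).$$

With the $\gamma_j$ regarded as points of $\bar\Gamma$, the range of $\xi$ has compact closure. Fix a point $\xi^*=(\theta^*,u^*,a^*,b^*,c^*)$ of this closure, and note that $\sum(|a_i^*|+|b_i^*|)+\sum c_j^*=1$. Boundary functions $g_{\gamma^*}$ are finite almost everywhere by Fatou's lemma. So, as $\xi(\theta)\to\xi^*$, each $R_j$ has a finite limit $R_j^*$ and

$$h_\theta\to h^*=\sum_i(a_i^*g_i+b_i^{*\mathrm T}\nabla g_i)+\sum_jc_j^*R_j^*,$$

outside a null set that depends only on $\xi^*$.

We claim that $h^*\neq0$. Suppose otherwise. Since $\Delta$ is bounded, $f_{\theta^*}=f_0$. Form the sets $I_i$ of assumption B from $\theta^*$. By B(i), $\sum_{I_i}p_j^*=p_i^0$ and $p_j^*=0$ on $I_0$, so $\Delta\to0$. As $|b_i|\leqslant\Delta$,

$$0=\lim b_i/\sqrt\Delta=\sum_{j\in I_i}(p_j^*c_j^*)^{1/2}u_j^*.$$

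The vectors $v_j=(c_j^*/2)^{1/2}u_j^*$, $j\in I_i$, are therefore linearly dependent. For these $j$ we have $c_j^*R_j^*=v_j^{\mathrm T}\mathrm D^2g_i\,v_j$. For $j\in I_0$, either $j\in K_0$ and $R_j^*=g_{\gamma_j^*}$, or $j\in K_i$ with $r_j^*>0$ and

$$R_j^*=(g_{\gamma_j^*}-g_i-r_j^*u_j^{*\mathrm T}\nabla g_i)/r_j^{*2}.$$

Thus $h^*=0$ is a relation of the form (3). By B(ii), $c_j^*=0$ except possibly when $j\in K_0$ and $g_{\gamma_j^*}=0$. The coefficients $\lambda_i$ and $\beta_i$ of the relation are then $a_i^*$ and $b_i^*$, so these vanish too. Finally, the identity $\sum_ia_i+\sum_{K_0}c_j=0$ forces the remaining $c_j^*$ to vanish. This contradicts the normalization and proves the claim.

Since $\int h_\theta\,\mathrm d\mu=0$ and $h_\theta\geqslant-G$, Fatou's lemma gives $\int h^*\,\mathrm d\mu\leqslant0$. Hence $h^*<0$ on a set of positive measure.

For an open neighbourhood $N$ of $\xi^*$ let $\bar h_N=\sup\{h_\theta:\xi(\theta)\in N\}$, which is measurable by continuity in $\theta$. As $N$ shrinks to $\xi^*$, $\bar h_N$ decreases to $h^*$. So for some $N$ the set $B=\{\bar h_N<0\}$ has positive measure, and

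$$\int_Bh_\theta\,\mathrm d\mu\leqslant\int_B\bar h_N\,\mathrm d\mu<0\qquad\text{whenever }\xi(\theta)\in N.$$

Finitely many such neighbourhoods cover the compact closure. ∎

For $t>0$ let $\Omega_n$ be the event that $\mathbb P_n(B_l)\geqslant F_0(B_l)-t/\sqrt n$ for all $l$. Hoeffding's (1963) bound states that $\exp[\sqrt n\{\mathbb P_n(B)-F_\theta(B)\}]$ has $P_\theta^n$-expectation at most $e^{1/8}$, for any set $B$. Chebyshev's inequality, and Markov's inequality applied to the set given by lemma 1, now yield

$$P_0^n(\Omega_n^{\mathrm c})\leqslant L/t^2,\qquad P_\theta^n(\Omega_n)\leqslant e^{t+1/8}\,e^{-\tau\sqrt n\Delta(\theta)}. \tag{8}$$

### A.2. From the posterior to the prior

**Lemma 2.** Let $H$ be a finite function with $F_0(H^2)<\infty$. Suppose that $\pi(S)>0$ and that $|f_\theta-f_0|\leqslant n^{-1/2}H\min(f_\theta,f_0)$ for all $\theta\in S$. Then, for every measurable parameter set $A$, event $\Omega$ and $t>0$,

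$$E_0^n\{P^\pi(A|X^n)\}\leqslant\frac Ct+P_0^n(\Omega^{\mathrm c})+\frac{e^t}{\pi(S)}\int_AP_\theta^n(\Omega)\,\mathrm d\pi(\theta),$$

where $C=F_0(H^2)+F_0(H^2)^{1/2}$. Assumptions A–C are not needed here.

*Proof.* For $\theta\in S$ the densities $f_\theta$ and $f_0$ have the same support. By $\log y\leqslant y-1$, the function $\ell_\theta=\log(f_\theta/f_0)$ satisfies $|\ell_\theta|\leqslant n^{-1/2}H$ and

$$0\leqslant-F_0(\ell_\theta)\leqslant F_0\Big(\frac{f_0-f_\theta}{f_\theta}\Big)=F_0\Big\{\frac{(f_0-f_\theta)^2}{f_0f_\theta}\Big\}\leqslant\frac{F_0(H^2)}n.$$

So the log-likelihood ratio $\Lambda_\theta=\sum_{i\leqslant n}\ell_\theta(X_i)$ has $E_0^n|\Lambda_\theta|\leqslant C$ on $S$. By the inequalities of Jensen and Markov,

$$\int e^{\Lambda_\theta}\,\mathrm d\pi\geqslant\pi(S)\exp\Big\{\frac1{\pi(S)}\int_S\Lambda_\theta\,\mathrm d\pi\Big\}\geqslant e^{-t}\pi(S)$$

except with probability at most $C/t$. This bounds the denominator in Bayes's formula. For the numerator, Fubini's theorem gives $E_0^n(\mathbb 1_\Omega\int_Ae^{\Lambda_\theta}\,\mathrm d\pi)\leqslant\int_AP_\theta^n(\Omega)\,\mathrm d\pi$. ∎

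### A.3. The prior integral

Put $d_0=dk_0+k_0-1$ and $\mathcal Z_n=n^{-d_0/2}\sum_{|J|=m}\prod_{j\in J}Z_j$.

**Lemma 3.** For $Q$ as in proposition 1,

$$\int_{W\in Q}e^{-\tau\sqrt n\Delta}\,\mathrm d\pi\lesssim\mathcal Z_n\Pr(V_n\in Q)+e^{-\tau\kappa\sqrt n}. \tag{9}$$

For large $n$ there is also a set $S_n$ with $\pi(S_n)\gtrsim\mathcal Z_n$ that satisfies the hypothesis of lemma 2, with $H$ a fixed multiple of $H_0$.

*Proof.* Fix a partition $(K_i)$ and an index $j_i\in K_i$, called an anchor, for each $i\geqslant1$. Let $J$ contain the other $m$ indices, and consider the region where every anchor has weight at least $\kappa$.

Eliminate $p_{j_{k_0}}$ through $\sum p_j=1$. For fixed $(p_j,\gamma_j)_{j\in J}$, replace the $d_0$ free coordinates of the anchors by

$$z=(a_1,\ldots,a_{k_0-1},b_1,\ldots,b_{k_0}).$$

This map is one to one and triangular, with Jacobian $\prod_ip_{j_i}^d\asymp1$. Neither $\Delta$ nor $W$ depends on $(\gamma_j)_{j\in K_0}$, so we integrate these variables out. Assumption C then gives, on the region,

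$$\mathrm d\pi\lesssim\mathrm dz\prod_{j\in J}p_j^{\alpha_j-1}\mathrm dp_j\prod_{j\in J\setminus K_0}\mathrm d\gamma_j, \tag{10}$$

with $\asymp$ in place of $\lesssim$ if $K_0=\emptyset$.

*Upper bound.* The set $\{\Delta>\kappa\}$ contributes at most $e^{-\tau\kappa\sqrt n}$. If $\Delta\leqslant\kappa$, each $K_i$ with $i\geqslant1$ has total weight at least $k\kappa$, so $\theta$ lies in one of the finitely many regions above.

In such a region $W\leqslant\sum_Jp_j$. Equality holds if $W<\kappa$, because the $m$ smallest weights then include no anchor. So $W\in Q$ if and only if $\sum_Jp_j\in Q$.

Now use $\Delta\geqslant|z|+\sum_Jp_jr_j^2$ in (10). The integral over $z$ is $\lesssim n^{-d_0/2}$. An index $j\in J$ contributes

$$e^{-\tau\sqrt np_j}\quad\text{if }j\in K_0,\qquad\int_{|y|\leqslant\delta}e^{-\tau\sqrt np_j|y|^2}\,\mathrm dy\quad\text{otherwise},$$

and both are $\lesssim(1+p_j\sqrt n)^{-d/2}$. The region therefore contributes at most a constant times

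$$n^{-d_0/2}\Big(\prod_{j\in J}Z_j\Big)\Pr\Big(\sum_{j\in J}Y_j\in Q\Big).$$

Summing over the regions proves (9).

*Lower bound.* Choose $J$ to maximize $\prod_JZ_j$, take the other indices as anchors and place all of $J$ in $K_1$, so that $K_0=\emptyset$. Define $S_n$ by

$$|z|\leqslant n^{-1/2},\qquad p_j\leqslant\kappa,\qquad r_j\leqslant\delta(1+p_j\sqrt n)^{-1/2}\qquad(j\in J).$$

For $j\in J$ this gives $c_j\leqslant n^{-1/2}$ and $p_jr_j\leqslant n^{-1/4}$. Solving for the anchors, with $a_{k_0}=-\sum_{i<k_0}a_i$, we find for large $n$ that

$$p_{j_i}\geqslant p_i^0-m\kappa-O(n^{-1/2})\geqslant\kappa,\qquad r_{j_i}\leqslant\kappa^{-1}\Big(|b_i|+\sum_Jp_jr_j\Big)\lesssim n^{-1/4}.$$

So all these coordinate values correspond to points of the region, and $\Delta\lesssim n^{-1/2}$ on $S_n$. Since $\min(f_\theta,f_0)\geqslant\kappa\sum_i\underline g_i$ there, (7) gives the hypothesis of lemma 2.

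By (10), $\pi(S_n)\asymp n^{-d_0/2}\prod_J\nu_j(0,\kappa)$. The substitution $p\mapsto\kappa p$ shows that $\nu_j(0,\kappa)\geqslant\kappa^{\alpha_j}Z_j$. Hence $\pi(S_n)\gtrsim\mathcal Z_n$. ∎

### A.4. Conclusion

*Proof of proposition 1.* Apply lemma 2 with $S_n$, $\Omega_n$ and $A=\{W\in Q\}$. By (8) and lemma 3,

$$E_0^n\{P^\pi(W\in Q|X^n)\}\lesssim\frac1t+\frac1{t^2}+e^{2t}\Big\{\Pr(V_n\in Q)+\frac{e^{-\tau\kappa\sqrt n}}{\mathcal Z_n}\Big\}.$$

Choose $t$ large. The last ratio tends to 0, because $Z_j\gtrsim n^{-d/4}$ for every $j$. ∎

*Proof of theorem 1.* Since $\eta$ is arbitrary in proposition 1, it suffices to prove the two limits with $V_n$ in place of $W$.

(a) Substituting $y=p\sqrt n$ gives

$$Z_j=n^{-\alpha_j/2}\int_0^{\sqrt n}y^{\alpha_j-1}(1+y)^{-d/2}\,\mathrm dy.$$

If $\alpha_j<d/2$, the integrand is integrable on $(0,\infty)$, so $Y_j\sqrt n$ is tight and $Z_j\asymp n^{-\alpha_j/2}$. This already settles the case $\max_j\alpha_j<d/2$.

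If $\alpha_j\geqslant d/2$, then $Z_j\lesssim n^{-d/4}\log n$. When $\alpha_{(m)}<d/2$, any $J$ containing such an index $j$ omits an index $l$ with $\alpha_l<d/2$. Comparison with the set obtained by exchanging them shows that $J$ has probability at most $Z_j/Z_l\to0$. Thus $V_n\sqrt n$ is tight.

(b) If $\alpha_j>d/2$, the density of $Y_j$ is proportional to $p^{\alpha_j-1}(n^{-1/2}+p)^{-d/2}$, which increases to the integrable function $p^{\alpha_j-d/2-1}$. Hence $\Pr(Y_j<\varepsilon)\to\varepsilon^{\alpha_j-d/2}$. When $\alpha_{(m)}>d/2$, every $J$ contains such an index, and so

$$\limsup_n\Pr(V_n<\varepsilon)\leqslant\sum_{j:\,\alpha_j>d/2}\varepsilon^{\alpha_j-d/2},$$

which tends to 0 with $\varepsilon$. ∎
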